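# Dense Graph Compression with Side Information: Refined Limits and Polynomial-Time Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compression of a graph, or of its unlabelled structure, when the decoder holds a correlated graph or structure. For correlated Erdős–Rényi weighted graphs on $n$ vertices, Vippathalla, Badiu and Coon showed that all four versions of this problem have minimum rate $H(A|B)$, using a decoder based on exhaustive search. We strengthen their theorem for every fixed finite distribution of dependent weights $(A,B)$. First, we determine the minimum message length to within $O(\log n)$ bits at each fixed error probability. Second, we construct polynomial-time codes with vanishing error and rate $H(A|B)+O(n^{-1+\delta})$, for any $\delta>0$. Third, we show that the four problems reduce to one another in polynomial time with a loss of $O(n^{1-c})$ bits for some $c>0$, which is below the scale of the dispersion term. For erasure-type side information, this gives polynomial-time codes within $O(n^{1-c})$ bits of the minimum. Our codes use shared randomness, and the exponent of their running time depends on the weight distribution.

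## I. Introduction

Networks are often released with the names of their vertices removed. A receiver who holds such an anonymized network knows a good deal about any related network on the same population, so a sender should be able to describe the related network with fewer bits. The difficulty is that neither party knows how the two vertex sets correspond, and neither sees both graphs.

Without side information, the problem is well understood. Choi and Szpankowski [4] found the entropy of an unlabelled Erdős–Rényi graph and compressed it efficiently, and Iri [5] studied the finer asymptotics. For labelled graphs with side information, one can use the Slepian–Wolf theorem [3] or, in the sparse case, the results of Delgosha and Anantharam [6].

Unlabelled side information was introduced by Nikpey, Sarkar and Saeedi Bidokhti [2], who gave an achievable rate. Vippathalla, Badiu and Coon [1] then proved that the minimum rate is $H(A|B)$ bits per vertex pair, whether or not each graph carries labels. To our knowledge, theirs is the strongest result on the problem. It determines the message length up to $o(n^2)$ bits, which is too coarse to show the effect of the labels. Its decoder searches an exponentially large bin and tries all labellings. We therefore ask: *what do the missing labels cost, in bits and in computation?*

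The computational question is related to graph alignment, whose information-theoretic limits were studied in [7], [8]. Dense graphs can be aligned in quasi-polynomial time [9], in polynomial time above a correlation threshold [10], and in polynomial time at any constant correlation, as Ding and Li showed [11]. These algorithms take both graphs as input, whereas our decoder is trying to learn one of them. The encoder could disclose a fraction $\eta$ of its vertex pairs for use in alignment. That costs order $\eta n^2$ extra bits, however, and the exponent of the running time in [11] grows as $\eta$ decreases.

### A. Summary of Contributions

We work in the setting of [1], with a fixed distribution $P_{A,B}$ on finite alphabets, and assume that $A$ and $B$ are dependent. Let $N=\binom n2$. Put $\chi=1$ when a labelled graph is compressed with a structure as side information, and $\chi=0$ in the other three cases.

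1. At any fixed error probability $\epsilon\in(0,1)$, the minimum message length is
$$NH(A|B)+\chi\log n!+\sqrt{NV}\,Q^{-1}(\epsilon)+O(\log n),$$
where $V$ is the conditional varentropy (Theorem 1). This implies the rate theorem of [1] and a strong converse.
2. Our main result is that a polynomial-time code for any one of the four problems yields one for each of the others (Theorem 2). The excess over $NH(A|B)+\chi\log n!$ grows by only $O(n^{1-c})$ bits, where $c>0$ is an absolute constant.
3. All four problems have polynomial-time codes of length $NH(A|B)+O(n^{1+\delta})$ with vanishing error (Theorem 3). For erasure-type side information, polynomial-time codes attain all three leading terms of the expansion above (Theorem 4).

The codes are randomized, and the encoder and decoder share a random string. For a general $P_{A,B}$, we do not remove the factor $n^\delta$. By Theorem 2, doing so is equivalent to the corresponding question for ordinary memoryless Slepian–Wolf coding.

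Our construction has three parts, each of which builds on earlier ideas.

- A vertex is described by a *fingerprint* of polylogarithmic length, from which the decoder can find it in its own graph. This combines the enumeration of a constant number of seeds, as in [11], with signed subgraph counts [10] and colour coding [12].
- The remaining vertices are identified by their connections to $O(\log n)$ anchors, as in [13]. We show how to transmit these connections with almost no waste, using source polarization [14], [15] and the staircase arrangement of Hassani and Urbanke [16].
- When only a structure is required, the order of transmission carries part of the message. This is the bits-back principle, applied to unordered data without side information in [17].

### B. Notation

Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $\mathcal S_n$ is the symmetric group. We write $h_2$ for the binary entropy function and $Q$ for the standard Gaussian upper tail. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Implied constants may depend on $P_{A,B}$, $\epsilon$ and $\delta$ unless stated otherwise, and $n$ is assumed large.

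### C. Organization

Section II sets up the problem, and Section III determines the minimum message length. Section IV develops the three auxiliary lemmas behind the construction and proves the main results. Section V treats erasure-type side information. Section VI discusses what remains open.

## II. Graph Compression with Side Information

### A. Preliminaries

A weighted graph $G$ on $[n]$ assigns a symbol from a finite alphabet to each of the $N$ vertex pairs, with $0$ standing for no edge. Renaming each vertex $v$ as $\pi(v)$ gives the graph $\pi(G)$. The *structure* of $G$ is its isomorphism class, which has $n!/|\mathrm{Aut}(G)|$ members.

### B. Correlated Erdős–Rényi (CER) Random Graphs

Fix a distribution $P_{A,B}$ on $\{0,\dots,k_a\}\times\{0,\dots,k_b\}$. In a CER pair $(G_a,G_b)$, the weights $(A_e,B_e)$ of the vertex pairs $e$ are independent with law $P_{A,B}$. The two structures are denoted by $S_a$ and $S_b$.

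We assume throughout that $A$ and $B$ are dependent, since otherwise the side information is useless. Define
$$H=H(A|B),\qquad V=\mathrm{Var}\big(\log P_{A|B}(A|B)\big),\qquad \theta=\sum_{a,b}\sqrt{P_{A,B}(a,b)P_A(a)P_B(b)}.$$
Dependence and the Cauchy–Schwarz inequality give $\theta<1$.

### C. Problem Formulation

The encoder observes $U_a\in\{G_a,S_a\}$ and sends $\ell$ bits. The decoder observes these bits and $U_b\in\{G_b,S_b\}$, and must output $U_a$. We call this *problem* $(U_a,U_b)$, so that $\chi=1$ only for problem $(G_a,S_b)$. Let $\ell^*(n,\epsilon)$ be the least length at which error probability at most $\epsilon$ is possible. The *redundancy* of a code is
$$\ell-NH-\chi\log n!.$$

The two parties may share a random string independent of the graphs, which plays the role of a random codebook. They may also toss private coins. Neither changes $\ell^*$, because the randomness can be fixed at its best value.

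An algorithm receives a structure as an adjacency matrix under a uniformly random labelling. This is no restriction, since any representative can be shuffled. It outputs a structure by giving any representative.

A family of codes, one for each $n$, is *efficient* if its encoder and decoder run in worst-case time polynomial in $n$. We count arithmetic operations and random draws, and treat the entries of $P_{A,B}$ as known constants.

## III. Minimum Message Length

We first compare the conditional probabilities in the four problems. Let
$$W=\sum_e\log\frac1{P_{A|B}(A_e|B_e)}.$$
The next lemma combines the permutation sums of [1] with a union bound of the kind used for exact alignment in [7].

**Lemma 1.** *In each of the four problems, with probability $1-2^{-\Omega(n)}$,*
$$\Big|\log\frac1{P_{U_a|U_b}(U_a|U_b)}-W-\chi\log n!\Big|\le1 .$$

*Proof.* The claim is immediate for $(G_a,G_b)$. For the other cases, put
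$$\Gamma=\sum_{\pi\ne\mathrm{id}}\Gamma_\pi,\qquad \Gamma_\pi=\frac{P_{G_a,G_b}(G_a,\pi(G_b))}{P_{G_a,G_b}(G_a,G_b)} .$$
The law of the pair is invariant under a common relabelling. Summing over labellings therefore gives
$$P_{G_a|S_b}(G_a|S_b)=\frac{1+\Gamma}{n!}2^{-W},\qquad P_{S_a|G_b}(S_a|G_b)=P_{S_a|S_b}(S_a|S_b)=\frac{1+\Gamma}{|\mathrm{Aut}(G_a)|}2^{-W}.$$
Every nontrivial automorphism of $G_a$ contributes $1$ to $\Gamma$. It thus suffices to bound $\mathbb P(\Gamma\ge1)$.

Suppose that $\pi$ moves $j$ vertices. Each of them lies in at least $n-2$ moved pairs, so $\pi$ moves at least $j(n-2)/2$ pairs. Taking alternate pairs along each orbit, we obtain a set $E$ of at least $j(n-2)/6$ pairs with $E\cap\pi(E)=\emptyset$.

Now $\mathbb E\sqrt{\Gamma_\pi}$ is the Bhattacharyya coefficient between the laws $P_{G_a,G_b}(g_a,g_b)$ and $P_{G_a,G_b}(g_a,\pi(g_b))$. Their marginals on $(A_e,B_e)_{e\in E}$ are $P_{A,B}^{|E|}$ and $(P_AP_B)^{|E|}$. Taking marginals cannot decrease the coefficient, so $\mathbb E\sqrt{\Gamma_\pi}\le\theta^{|E|}$. Hence
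$$\mathbb P(\Gamma\ge1)\le\sum_{\pi\ne\mathrm{id}}\mathbb E\sqrt{\Gamma_\pi}\le\sum_{j=2}^n n^j\theta^{j(n-2)/6}=2^{-\Omega(n)}.\qquad\blacksquare$$

**Theorem 1.** *Fix $P_{A,B}$ with $A,B$ dependent, and fix $\epsilon\in(0,1)$. In each of the four problems,*
$$\ell^*(n,\epsilon)=NH+\chi\log n!+\sqrt{NV}\,Q^{-1}(\epsilon)+O(\log n).$$

*Proof.* Let $\imath=-\log P_{U_a|U_b}(U_a|U_b)$. We use the standard information-spectrum bounds [19, Sec. 7.2].

*Converse part.* For each value of $U_b$, a deterministic code of length $\ell$ recovers at most $2^\ell$ values of $U_a$. Those with $\imath>\ell+\log n$ have total conditional probability at most $1/n$. The error probability is therefore at least $\mathbb P(\imath>\ell+\log n)-1/n$.

*Achievability part.* For each value of $U_b$, at most $2^\ell/n$ values of $U_a$ satisfy $\imath\le\ell-\log n$. Random binning followed by a search among these values has error probability at most $\mathbb P(\imath>\ell-\log n)+1/n$.

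By Lemma 1, we may replace $\imath$ by $W+\chi\log n!$ in both bounds, at a cost of one bit and $2^{-\Omega(n)}$ in probability. If $V=0$, then $W=NH$ and the result follows. If $V>0$, the Berry–Esseen theorem gives
$$\mathbb P\big(W>NH+x\sqrt{NV}\big)=Q(x)+O(1/n)$$
uniformly in $x$. Changing $\epsilon$ by $O(1/n)$ changes $\sqrt{NV}Q^{-1}(\epsilon)$ by $O(1)$, which completes the proof. ∎

## IV. Compression in Polynomial Time

### A. Vertex Fingerprints

Choose symbols $a_0,b_0$ with
$$\rho:=P_{A,B}(a_0,b_0)-P_A(a_0)P_B(b_0)>0 .$$
Such symbols exist by dependence, and $\rho\le1/4$. For each pair $e$, the holder of $G_a$ draws a sign $\alpha_e\in\{\pm1\}$ with conditional mean $\mathbf 1\{A_e=a_0\}-P_A(a_0)$. The holder of $G_b$ independently draws a sign $\beta_e$ with conditional mean $\mathbf 1\{B_e=b_0\}-P_B(b_0)$. The variables $(\alpha_e,\beta_e)$ are then i.i.d., with uniform marginals and $\mathbb E\alpha_e\beta_e=\rho$.

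Set
$$k=\lceil4\rho^{-4}\rceil,\qquad L=\lceil3\log\log n\rceil,\qquad D=k^L,\qquad \tau=\tfrac14D\rho^{2L}.$$
Then $D=(\log n)^{O(1)}$, and
$$4\tau=\sqrt D\,(k\rho^4)^{L/2}\ge\sqrt D\,\log^3n. \tag{1}$$

Call the vertices $1,\dots,k$ *seeds*. Each graph has its own vertex colouring with $4L^2$ colours, whose class sizes differ by at most one. The two colourings need not agree.

A *path* is a sequence $p=(p_1,\dots,p_L)$ of distinct non-seed vertices. It is *colourful* if its vertices have distinct colours. For $j\in[k]^L$, let
$$\alpha(p,j)=\prod_{i=1}^{L-1}\alpha_{\{p_i,p_{i+1}\}}\prod_{i=1}^L\alpha_{\{p_i,j_i\}} .$$
Thus $j$ attaches each vertex of the path to a seed. The *fingerprint* $X(v)\in\mathbb R^D$ of a non-seed vertex $v$ of $G_a$ has coordinates
$$X_j(v)=n^{-L/2}\sum_{p\text{ colourful},\ v\notin p}\alpha_{\{v,p_1\}}\,\alpha(p,j).$$
Define $\beta(p,j)$ and $Y(w)$ in the same way from the signs and colouring of $G_b$.

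For a prescribed sequence of distinct colours, the sum over paths is computed by $L$ matrix–vector products. There are at most $(4L^2)^L=n^{o(1)}$ such sequences, so fingerprints are computable in polynomial time. Each $n^{L/2}X_j(v)$ is an integer of absolute value at most $n^L$, so a fingerprint occupies $(\log n)^{O(1)}$ bits.

**Lemma 2.** *Suppose the colourings are independent of the signs. Then w.o.p., for all non-seed vertices $v,w$,*
$$\langle X(v),Y(w)\rangle\ge\tau\iff v=w .$$

*Proof.* Condition on the colourings. By a union bound, we may fix $v$ and $w$.

Say that a function has degree at most $d$ if it is a sum of functions, each involving at most $d$ of the variables $(\alpha_e,\beta_e)$. Every value of $(\alpha_e,\beta_e)$ has probability at least $3/16$. For such a function $f$, hypercontractivity [20, Theorem 10.21] gives $\|f\|_t\le(6t)^{d/2}\|f\|_2$ for $t>2$. Taking $t=\log n$ and applying Markov's inequality, we obtain
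$$\mathbb P\big(|f|>(\log n)(6\log n)^{d/2}\|f\|_2\big)\le n^{-\log\log n}. \tag{2}$$
In particular, if $d\le4L$, then $|f|\le n^{o(1)}\|f\|_2$ w.o.p.

Let $\mathcal V$ be the set of non-seed vertices other than $v,w$. Define matrices $\Phi,\Psi$, indexed by $\mathcal V\times[k]^L$, by
$$\Phi_{uj}=n^{-L/2}\sum_{p\subseteq\mathcal V,\ p_1=u}\alpha(p,j),\qquad \Psi_{uj}=n^{-L/2}\sum_{p\subseteq\mathcal V,\ p_1=u}\beta(p,j).$$
Each sum runs over the paths that are colourful in the corresponding graph.

*Step 1: Means of the Gram matrices.* We have
$$(\Phi^{\mathsf T}\Psi)_{jj'}=n^{-L}\sum_{p,p':\,p_1=p_1'}\alpha(p,j)\beta(p',j'). \tag{3}$$
A term has nonzero mean only if its two monomials use the same vertex pairs. This forces $p=p'$ and $j=j'$, and the mean is then $\rho^{2L-1}$. Hence $\mathbb E\Phi^{\mathsf T}\Psi=\kappa\rho^{2L-1}I$, where $\kappa n^L$ counts the paths in $\mathcal V$ that are colourful in both graphs. A union bound over a uniformly random sequence in $[n]^L$ gives
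$$\kappa\ge1-2\binom L2\Big(\frac1{4L^2}+\frac1n\Big)-\frac{L(k+2)}n\ge\frac23 .$$
Likewise, $\mathbb E\Phi^{\mathsf T}\Phi$ and $\mathbb E\Psi^{\mathsf T}\Psi$ are diagonal with entries in $[0,1]$.

*Step 2: Concentration.* Consider two terms of (3), indexed by $(p,p')$ and $(q,q')$. Their covariance has absolute value at most 1. It vanishes unless both of the following hold:

(i) $p\cup p'$ meets $q\cup q'$;

(ii) every vertex pair used by one of the four monomials is used by at least two.

Every vertex of a path is attached to a seed. So (ii) implies that every vertex that occurs lies on at least two of the four paths.

We claim that some vertex lies on at least three. Suppose not, and recall that $p_1=p_1'$. If $p$ and $p'$ agree in their first $i<L$ positions, then $p_i$ lies on neither $q$ nor $q'$. By (ii), the pair $\{p_i,p_{i+1}\}$ must be used by $p'$, so $p'_{i+1}=p_{i+1}$. By induction $p=p'$, and this path avoids $q$ and $q'$. This contradicts (i).

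The four paths therefore contain at most $2L-1$ distinct vertices. There are at most $n^{2L-1}(2L)^{4L}$ such quadruples, so (3) has variance at most $(2L)^{4L}/n=n^{-1+o(1)}$. The same argument applies to $\Phi^{\mathsf T}\Phi$ and $\Psi^{\mathsf T}\Psi$.

By (2), all entries of the three matrices are w.o.p. within $n^{-1/3}$ of their means. Since $D=(\log n)^{O(1)}$, it follows that w.o.p.
$$\|\Phi^{\mathsf T}\Phi\|_{\rm op}\le2,\qquad\|\Psi^{\mathsf T}\Psi\|_{\rm op}\le2,\qquad\rho\,\mathrm{tr}(\Phi^{\mathsf T}\Psi)\ge2\tau. \tag{4}$$

*Step 3: The pairs at $v$ and $w$.* The vectors $x=(\alpha_{\{v,u\}})_{u\in\mathcal V}$ and $y=(\beta_{\{w,u\}})_{u\in\mathcal V}$ are jointly independent of $(\Phi,\Psi)$. Condition on matrices satisfying (4), and let $Z=x^{\mathsf T}\Phi\Psi^{\mathsf T}y$. Its mean is $\rho\,\mathrm{tr}(\Phi^{\mathsf T}\Psi)\ge2\tau$ if $v=w$, and $0$ otherwise.

The product $x_uy_{u'}$ is uncorrelated with every other such product, except possibly $x_{u'}y_u$. Therefore
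$$\mathrm{Var}\,Z\le2\|\Phi\Psi^{\mathsf T}\|_F^2=2\,\mathrm{tr}(\Phi^{\mathsf T}\Phi\,\Psi^{\mathsf T}\Psi)\le8D .$$
By (2) with $d=2$, the deviation of $Z$ from its mean is w.o.p. $O(\sqrt D\log^2n)$. This is $o(\tau)$ by (1).

If $v=w$, then $\langle X(v),Y(v)\rangle=Z$ and we are done. If $v\ne w$, write $X(v)=\Phi^{\mathsf T}x+X'$ and $Y(w)=\Psi^{\mathsf T}y+Y'$. Here $X'$ collects the paths through $w$, and $Y'$ collects those through $v$. Distinct paths give orthonormal monomials. So the coordinates of $X'$ and $Y'$ have second moments at most $L/n$, while those of $\Phi^{\mathsf T}x$ and $\Psi^{\mathsf T}y$ have second moments at most 1. Applying (2) without conditioning gives $|\langle X(v),Y(w)\rangle-Z|\le n^{-1/2+o(1)}$ w.o.p. ∎

**Corollary 1.** *Let $\Pi$ be a permutation independent of $(G_a,G_b)$. From $\Pi(G_a)$ and $G_b$, one can compute in polynomial time a list of at most $n^k$ permutations that contains $\Pi$ w.o.p.*

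*Proof.* Colour each observed graph by its labels modulo $4L^2$. For each guess of $(\Pi(1),\dots,\Pi(k))$, match the other vertices by the test of Lemma 2, and keep the result if it is a permutation. The correct guess yields $\Pi$ w.o.p. ∎

### B. Coding for a Distribution Known Only to the Decoder

In Section IV-C, the decoder's data will determine a distribution on a large alphabet, and the encoder will know only a bound on its entropy. The following lemma provides a suitable code. It combines the polarization estimate of [15] with the staircase of [16]. We give the proof because the bounds must be uniform in the alphabet and the distribution.

**Lemma 3.** *There is an absolute constant $c_1\in(0,1/32]$ with the following property. Let $r$ be large, $M\le r^{1/4}$ and $h\ge0$. There is an encoder, depending only on $(r,M,h)$, that maps $r$ words $\xi_1,\dots,\xi_r\in\{0,1\}^M$ to at most $rh+O(Mr^{1-c_1})$ bits.*

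*Suppose $(\xi_i,\zeta_i)$ are i.i.d. with a law $\mu$ on $\{0,1\}^M\times\mathcal Z$ such that $H(\xi_1|\zeta_1)\le h$. A decoder given the message, the $\zeta_i$ and the table of $\mu$ recovers all the words with probability $1-e^{-\Omega(r^{1/8})}$. Both algorithms run in time polynomial in $r$, $2^M$ and $|\mathcal Z|$. All implied constants are absolute.*

*Proof.* *Step 1: Polarization.* Let $K$ be the power of two in $(r^{1/4}/2,r^{1/4}]$, and divide the words into *blocks* of $K$. In each block, apply Arıkan's invertible transform [14] to each of the $M$ bit planes. List the resulting $T=KM$ bits plane by plane.

Let $h_i$ be the entropy of the $i$th bit, given the earlier bits and the side information of the block. The chain rule gives $\sum_ih_i\le Kh$. The corresponding conditional probabilities are computed in polynomial time by successive cancellation, with earlier planes treated as side information.

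One step of the transform replaces two independent copies of a bit of conditional entropy $x=h_2(p)$, $p\le1/2$, by bits of conditional entropies $x+\Delta$ and $x-\Delta$. Mrs. Gerber's lemma [21] gives
$$\Delta\ge h_2(2p(1-p))-h_2(p).$$
The ratio of the right side to $x(1-x)$ is continuous and positive for $0<p<1/2$, and tends to 1 at both ends. Hence $\Delta\ge c_0x(1-x)$ for an absolute constant $c_0\in(0,1]$.

The function $g(x)=\sqrt{x(1-x)}$ is concave, with $g''=-1/(4g^3)$. If $|y-x|\le c_0x(1-x)$, then $g(y)^2\le2g(x)^2$, and so $g''(y)\le-1/(12g(x)^3)$. Concavity and Taylor's theorem now give
$$\tfrac12\big[g(x+\Delta)+g(x-\Delta)\big]\le(1-c_0^2/24)\,g(x).$$
After $\log K$ steps, we obtain $\sum_ig(h_i)\le\eta T$, where $\eta=K^{-\gamma}$ and $\gamma=-\log(1-c_0^2/24)<1/4$.

Consequently, at most $2T\sqrt\eta$ indices have $\eta<h_i<1-\eta$. At most $Kh+\eta T$ indices have $h_i\ge1-\eta$. Thus
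$$\#\{i:h_i>\eta\}\le Kh+3T\sqrt\eta. \tag{5}$$

*Step 2: Finding the unreliable indices.* Let $e_i\le h_i/2$ be the error probability of the most likely guess for bit $i$, given the true earlier bits and the side information. The decoder estimates each $e_i$ from $r$ blocks simulated under $\mu$. It calls $i$ *unreliable* if the estimate exceeds $\eta$.

By Hoeffding's inequality, all estimates are accurate to $\eta/2$, except with probability $2Te^{-r\eta^2/2}$. In that case (5) bounds the number of unreliable indices, and every other index has $e_i\le2\eta$.

*Step 3: The staircase.* Put $s=\lceil\log r\rceil$. Group the blocks into $J=\lfloor r/(Ks)\rfloor$ *packets* of $s$ blocks, and send the leftover words uncoded. The $i$th bits of the blocks in a packet form its $i$th *symbol*, an element of $\mathbb F_{2^s}$.

Diagonal $d$ consists of symbol $i$ of packet $j$, for all $i+j=d$, padded with zeros to length $T$. For each diagonal, the encoder sends a Reed–Solomon syndrome of
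$$R=\lceil Kh+4T\sqrt\eta\,\rceil$$
symbols, or the diagonal itself if $R\ge T$. Such a syndrome allows polynomial-time correction of $f$ erasures and $f'$ errors whenever $f+2f'\le R$.

The decoder treats the diagonals in increasing order. When it reaches a symbol, it has already decoded all earlier symbols of that packet. It erases the symbol if the index is unreliable, and guesses its bits otherwise.

Each index occurs at most once on a diagonal, so (5) bounds the number of erasures. To count errors, consider the guesses made from the true earlier symbols. On one diagonal they concern distinct packets, so their errors are independent, each with probability at most $2s\eta$. There are at most $3s\eta T$ errors, except with probability $e^{-2\eta^2T}\le e^{-2\sqrt K}$.

For large $r$ we have $6s\eta\le\sqrt\eta$, so the syndrome suffices. A union bound and induction over the diagonals give the stated error probability. The number of bits sent is at most
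$$JRs+T^2s+KsM\le rh+4rM\sqrt\eta+r/K+T^2s+KsM=rh+O(Mr^{1-\gamma/8}).$$
Take $c_1=\gamma/8$. ∎

### C. Words with Shuffled Side Information

From now on, put $c=c_1/5$. Fix a constant $C$ such that $\theta^C\le1/8$, and also $CH\ge1$ if $H>0$. Let
$$m=\lceil C\log n\rceil,\qquad n'=n-m.$$
The connections of a vertex to $m$ fixed vertices form a word of length $m$. We next show that $n'$ such words can be conveyed, and matched to the decoder's words, for essentially $\log n'!$ bits beyond their conditional entropy.

**Lemma 4.** *Let $(\mathbf a_i,\mathbf b_i)$, $i\in[n']$, be i.i.d. with law $P_{A,B}^m$. The encoder holds the sequence $(\mathbf a_i)$, and the decoder holds only the multiset $\{\mathbf b_i\}$. There is an efficient code of length at most*
$$n'mH+\log n'!+O(n^{1-c})$$
*such that, with probability $1-O(1/n)$, the $\mathbf a_i$ are distinct and the decoder recovers the ordered sequence of pairs $(\mathbf a_i,\mathbf b_i)$.*

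*Proof.* Say that $\mathbf a$ *fits* $\mathbf b$ if $P_{A,B}^m(\mathbf a,\mathbf b)>P_A^m(\mathbf a)P_B^m(\mathbf b)$. By the Bhattacharyya bound, both error probabilities of this test are at most $\theta^m\le n^{-3}$. So with probability at least $1-1/n$, the word $\mathbf a_i$ fits $\mathbf b_j$ exactly when $i=j$. On this event the $\mathbf a_i$ are distinct.

Write each $\mathbf a_i$ with $M=m\lceil\log(k_a+1)\rceil$ bits. We send the words in consecutive batches of $r=\lfloor n^{1/4}\rfloor$. Once fewer than $r^2$ words remain, we send them uncoded. After recovering a batch, the decoder finds the fitting $\mathbf b$-words and removes them from its multiset.

Suppose that $t\ge r^2$ words remain. Let $\mathcal B_t$ be the multiset of the last $t$ of the $\mathbf b_i$, which the decoder knows if it has made no error so far. Define
$$\mu_t(\mathbf a)=\frac1t\sum_{\mathbf b\in\mathcal B_t}P_{A|B}^m(\mathbf a|\mathbf b).$$
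Its table has $2^M=n^{O(1)}$ entries. The entropy bound for a mixture and Hoeffding's inequality show that w.o.p.
$$H(\mu_t)\le\log t+\frac1t\sum_{\mathbf b\in\mathcal B_t}H\big(P_{A|B}^m(\cdot|\mathbf b)\big)\le\log t+mH+\frac{M\log n}r. \tag{6}$$
The encoder applies Lemma 3 to the batch, with $h$ equal to the right side of (6) and with constant $\zeta_i$. The decoder uses the distribution $\mu_t$.

By exchangeability, given $\mathcal B_t$, the $\mathbf b$-words of the batch are a uniform sample from $\mathcal B_t$ without replacement. A sample with replacement repeats no position with probability at least $1-r^2/(2t)\ge1/2$. The conditional law of the $\mathbf a$-words of the batch is therefore pointwise at most $2\mu_t^{\otimes r}$. When (6) holds, the error probability is at most twice that in Lemma 3. A union bound over the batches gives total error probability $O(1/n)$.

It remains to add the lengths. For each batch after the first, $r\log t\le\sum_{i=t+1}^{t+r}\log i$. The terms $r\log t$ thus sum to at most $\log n'!+r\log n$. The other terms sum to at most
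$$n'mH+O\big(nM(\log n)/r+nMr^{-c_1}+r^2M\big)=n'mH+O(n^{1-c}).\qquad\blacksquare$$

### D. Main Results

We can now convert codes between the four problems. The loss is $o(n)$ bits, so the conversion preserves even the dispersion term of Theorem 1.

**Theorem 2.** *Fix $P_{A,B}$ with $A,B$ dependent. Suppose that one of the four problems has an efficient family of codes with redundancies $\Delta_n$ and error probabilities $\epsilon_n$, where $\limsup\epsilon_n<1$. Then each of the other problems has an efficient family with*
$$\text{redundancy}\le\Delta_{\tilde n}+O(n^{1-c}),\qquad\text{error probability}\le\epsilon_{\tilde n}+O(1/n),$$
*for some $\tilde n$ with $0\le n-\tilde n=O(\log n)$. The constant $c>0$ is absolute.*

*Proof.* It suffices to convert codes for $(G_a,G_b)$ into codes for the other three problems, and back.

If $H=0$, then $A$ is a function of $B$. The three problems with $\chi=0$ then have error-free codes of length zero, and Theorem 1 gives $\Delta_n\ge-O(\log n)$. In that case only Part 1 is needed, so we assume $H>0$ in Parts 2–4.

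Call the vertices $1,\dots,m$ *anchors*. The first $k$ of them are the seeds. For $v>m$, let $\mathbf a_v$ and $\mathbf b_v$ list the weights between $v$ and the anchors in the two graphs. Let $G_a',G_b'$ be the graphs induced on the $n'$ other vertices. They form a CER pair that is independent of all the words.

Each decoder below produces at most $n^k$ candidate adjacency matrices. To select one, the encoder appends a *checksum* of $\lceil\log^2n\rceil$ shared random parities of the intended matrix. The candidates are computed without using the checksum. A wrong candidate is therefore accepted with probability at most $n^k2^{-\log^2n}$, and it is enough to show that the intended matrix is among the candidates.

*Part 1: From $(G_a,G_b)$ to $(G_a,S_b)$.* The decoder holds $\Pi(G_b)$, with $\Pi$ uniform and independent of the graphs. Each party colours its graph by its own labels modulo $4L^2$. Besides the checksum, the encoder sends:

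1. the weights between anchors, and the fingerprints $X(k+1),\dots,X(m)$;
2. the message of Lemma 4 for $\mathbf a_{m+1},\dots,\mathbf a_n$;
3. the message of the given code for $G_a'$.

The decoder tries each $k$-tuple of its vertices as the seeds, and abandons a trial if some step cannot be carried out. Consider the correct tuple.

By Lemma 2, the fingerprints locate the other anchors w.o.p. The decoder can then read the multiset $\{\mathbf b_v\}$ from its graph. By Lemma 4, with probability $1-O(1/n)$ it recovers every $\mathbf a_v$ and finds the one vertex of its graph whose word fits $\mathbf a_v$. It now knows $\Pi$, and hence $G_b'$. It runs the given decoder to obtain $G_a'$.

By a union bound, the error probability is at most $\epsilon_{n'}+O(1/n)$. Item 1 and the checksum take $(\log n)^{O(1)}$ bits. The total length is therefore at most
$$n'mH+\log n'!+\binom{n'}2H+\Delta_{n'}+O(n^{1-c})\le NH+\log n'!+\Delta_{n'}+O(n^{1-c}), \tag{7}$$
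as required.

*Part 2: From $(G_a,G_b)$ to $(S_a,S_b)$ and $(S_a,G_b)$.* A decoder holding $G_b$ can shuffle it, so we need only treat $(S_a,S_b)$. By exchangeability, the two input matrices have the same joint law as in Part 1. We modify that scheme to save $\lfloor\log n'!\rfloor$ bits.

The encoder first renames the non-anchor vertices in lexicographic order of their words $\mathbf a_v$, breaking ties by label. The renamed graph is the intended matrix. The renaming depends only on the words. Applied to both $G_a'$ and $G_b'$, it therefore gives another CER pair. Item 1 is computed before the renaming, exactly as in Part 1.

Let $z$ be the message of the given code for the renamed $G_a'$. By Theorem 1, it has $\Omega(n^2)$ bits. Use the factorial number system to read its first $\lfloor\log n'!\rfloor$ bits, injectively, as a permutation $\sigma\in\mathcal S_{n'}$. Let $\Sigma\in\mathcal S_{n'}$ be a shared uniform permutation.

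In item 2, the encoder lists the sorted words in the order $\Sigma\circ\sigma$. In item 3, it omits the bits that determine $\sigma$.

The permutation $\Sigma\circ\sigma$ is uniform and independent of the graphs. The listed pairs of words are thus a uniform shuffle of an i.i.d. sample, so they are i.i.d. and Lemma 4 applies.

In the trial with the correct seeds, the decoder recovers the list, whose entries are distinct. Sorting it reveals $\Sigma\circ\sigma$, hence $\sigma$ and the omitted bits. It also reveals the sorted labelling of $G_b'$. The decoder then finishes as in Part 1. The error bound is unchanged, and the length is at most (7) minus $\lfloor\log n'!\rfloor$.

*Part 3: From $(S_a,S_b)$ or $(S_a,G_b)$ to $(G_a,G_b)$.* The parties run the given code on $n$ vertices, shuffling their inputs where required. The encoder adds a checksum of $G_a$. The decoder shuffles the representative that it obtains.

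Except with probability $\epsilon_n$, the result can be coupled to equal $\Pi(G_a)$, with $\Pi$ uniform and independent of the graphs. Corollary 1 then gives a list containing $\Pi$ w.o.p., and hence a list containing $G_a$. Only the checksum has been added to the length.

*Part 4: From $(G_a,S_b)$ to $(G_a,G_b)$.* The weights between anchors are sent uncoded. The encoder applies Lemma 3 to the $n'm$ individual weights in the words $\mathbf a_v$, with $h=H$. The corresponding weights of $G_b$ serve as side information. After padding if necessary, this gives a string $z$ whose length lies between $n'mH$ and $n'mH+O(n^{1-c})$.

Since $CH\ge1$, we have $n'mH\ge\log n'!$. Read the first $\lfloor\log n'!\rfloor$ bits of $z$ as a permutation $\sigma$. The encoder sends the rest of $z$, the message of the given code for $\sigma(G_a')$, and a checksum of $G_a$.

The permutation $\sigma$ is independent of $(G_a',G_b')$. So $\sigma(G_a')$ and the structure of $G_b'$ have the joint law for which the given code was designed. The decoder thus obtains $\sigma(G_a')$, except with probability $\epsilon_{n'}$.

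It then applies Corollary 1 with $G_b'$ to list candidates for $\sigma$. The correct candidate yields $G_a'$ and all of $z$, and hence $G_a$ w.o.p. The length is at most
$$\binom{n'}2H+\log n'!+\Delta_{n'}+n'mH-\lfloor\log n'!\rfloor+O(n^{1-c})\le NH+\Delta_{n'}+O(n^{1-c}).$$

Every scheme above makes at most $n^k$ trials, each of polynomial cost, so all of them are efficient. ∎

Lemma 3 is itself a code for $(G_a,G_b)$. Theorem 2 therefore already gives efficient codes of rate $H+O(n^{-2c_1})$ for all four problems. A better labelled code gives a nearly optimal speed of convergence.

**Theorem 3.** *Fix $P_{A,B}$ with $A,B$ dependent, and fix $\delta>0$. Each of the four problems has an efficient family of codes with error probability $O(1/n)$ and length at most*
$$\binom n2H(A|B)+O(n^{1+\delta}).$$

*Proof.* We use the following result of Guruswami, Riazanov and Ye [18]. Fix a binary-input memoryless symmetric channel of capacity $I$, and fix $\delta>0$. There is an integer $\lambda\ge2$ such that, at block lengths $K$ that are powers of $\lambda$, there are binary linear codes of rate at least $I-O(K^{-(1-\delta)/2})$ and error probability $O(1/K)$. These codes can be constructed and decoded in polynomial time.

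We turn them into source codes in the usual way. Write $A$ in binary and treat its bits in turn. Let $\xi$ be the current bit, and let $\zeta$ consist of $B$ and the earlier bits. The channel $u\mapsto(u\oplus\xi,\zeta)$ is symmetric and has capacity $1-H(\xi|\zeta)$.

The encoder sends the syndrome of $\xi^K$ with respect to a code for this channel. The decoder draws a uniform vector $x$ with that syndrome. Then $x\oplus\xi^K$ is a uniform codeword independent of $(\xi^K,\zeta^K)$, and $(x,\zeta^K)$ is its channel output. Channel decoding therefore recovers $\xi^K$. By the chain rule, the syndromes for all the bits have total length at most $KH+O(K^{(1+\delta)/2})$.

Split the $N$ vertex pairs into blocks according to the base-$\lambda$ expansion of $N$, and send the blocks shorter than $\sqrt N$ uncoded. This gives an efficient code for $(G_a,G_b)$ with redundancy $O(n^{1+\delta})$ and error probability $O(1/n)$. Now apply Theorem 2 and note that $\log n!=O(n^{1+\delta})$. ∎

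When $V>0$, Theorem 1 shows that vanishing error requires $NH+\omega(n)$ bits, even with unlimited computation. The bound in Theorem 3 then cannot hold with $\delta=0$.

## V. Erasure-Type Side Information

For one class of sources, the labelled problem is solved by linear algebra, and the full precision of Theorem 2 can be used. Say that $P_{A,B}$ is of *erasure type* if the values of $A$ can be identified with distinct vectors in some $\mathbb F_p^d$ so that, given any value of $B$, the variable $A$ is uniform on an affine subspace.

For example, $G_a$ may be a uniformly random unweighted graph, and $G_b$ a copy in which each pair is independently marked "unknown" with a fixed probability less than one.

**Theorem 4.** *Fix a distribution $P_{A,B}$ of erasure type with $A,B$ dependent, and fix $\epsilon\in(0,1)$. Each of the four problems has an efficient family of codes with error probability at most $\epsilon$ and length*
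$$\ell^*(n,\epsilon)+O(n^{1-c}).$$

*Proof.* Given $G_b$, the graph $G_a$ is uniform on a known affine space of size $2^W$. The encoder sends the values of $\lfloor\ell/\log p\rfloor$ shared random linear forms, and the decoder uses Gaussian elimination. The probability that another point of the space gives the same values is at most $p2^{W-\ell}$. The error probability is thus at most $\mathbb P(W>\ell-\log n)+p/n$.

Take
$$\ell=\big\lceil NH+\sqrt{NV}\,Q^{-1}(\epsilon-n^{-1/2})+\log n\big\rceil.$$
By the Berry–Esseen theorem, or directly if $V=0$, the error probability is at most $\epsilon-n^{-1/2}+O(1/n)$. The redundancy is $\sqrt{NV}Q^{-1}(\epsilon)+O(\sqrt n)$.

Theorem 2 transfers this code to the other three problems. For large $n$, the error probability stays below $\epsilon$. Replacing $n$ by $\tilde n$ changes the dispersion term by $O(\log n)$. Comparison with Theorem 1 completes the proof. ∎

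## VI. Discussion

The four problems share the rate found in [1], but their minimum lengths differ at order $n\log n$. Up to $O(\log n)$ bits, anonymizing the side information costs $\log n!$ bits when the labelled graph is required, and nothing when only its structure is required. Theorem 2 shows that polynomial-time codes pay the same price, up to $O(n^{1-c})$ bits, however weak the fixed dependence is.

For general sources, there remains a gap between Theorems 1 and 3. Efficient codes with redundancy $\sqrt{NV}Q^{-1}(\epsilon)+o(n)$ and error probability $\epsilon+o(1)$ exist either for all four problems or for none. We have shown that they exist only in the erasure-type case. Any improvement in efficient memoryless Slepian–Wolf coding carries over to structures through Theorem 2.

Our decoder is polynomial but not practical, since it tries up to $n^k$ seed tuples with $k=\lceil4\rho^{-4}\rceil$. The proofs also require that $P_{A,B}$ not vary with $n$. Reducing the exponent, and finding comparable reductions for sparse graphs, are natural next steps.

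## References

[1] P. K. Vippathalla, M.-A. Badiu and J. P. Coon, "Graph compression with side information at the decoder," arXiv:2311.09111, 2023.

[2] H. Nikpey, S. Sarkar and S. Saeedi Bidokhti, "Compression with unlabeled graph side information," in *Proc. IEEE ISIT*, 2023.

[3] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[4] Y. Choi and W. Szpankowski, "Compression of graphical structures: Fundamental limits, algorithms, and experiments," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] N. Iri, "Type size code for compressing Erdős–Rényi graphs," arXiv:2008.11876, 2020.

[6] P. Delgosha and V. Anantharam, "Distributed compression of graphical data," arXiv:1802.07446, 2018.

[7] D. Cullina and N. Kiyavash, "Exact alignment recovery for correlated Erdős–Rényi graphs," arXiv:1711.06783, 2017.

[8] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082, 2021.

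[9] B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng, "(Nearly) efficient algorithms for the graph matching problem on correlated random graphs," arXiv:1805.02349, 2018.

[10] C. Mao, Y. Wu, J. Xu and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," arXiv:2209.12313, 2022.

[11] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266, 2023.

[12] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[13] O. E. Dai, D. Cullina, N. Kiyavash and M. Grossglauser, "Analysis of a canonical labeling algorithm for the alignment of correlated Erdős–Rényi graphs," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, 2019.

[14] E. Arıkan, "Source polarization," in *Proc. IEEE ISIT*, 2010.

[15] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," in *Proc. CCC*, 2015.

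[16] S. H. Hassani and R. Urbanke, "Universal polar codes," in *Proc. IEEE ISIT*, 2014.

[17] J. Kunze, D. Severo, G. Zani, J.-W. van de Meent and J. Townsend, "Entropy coding of unordered data structures," in *Proc. ICLR*, 2024.

[18] V. Guruswami, A. Riazanov and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
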